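# Absence of pacemakers and coherence of oscillations in monotonically coupled networks of stochastic excitable rotators

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when a network of noisy active rotators keeps time precisely. The rotators occupy an arbitrary finite connected graph, receive independent white noises, and are coupled by increasing functions of their unwrapped phase differences. This includes linear cable coupling and excludes permanent phase slips between neighbors. Let $p$ be the largest noise-weighted squared sensitivity of the collective frequency to the input of one node. Given a common bound on the noise intensities and on the slopes of the rotators, we prove that the effective phase diffusion coefficient obeys $p\le D_{\rm eff}\le C/\ln\ln(1/p)$ for small $p$, uniformly in topology, coupling strength and inputs. Phase diffusion therefore vanishes if and only if no node acts as a pacemaker. If noise enters through $N$ equivalent nodes, then $D_{\rm eff}\le C/\ln\ln N$, and stars with a threshold-like coupling attain this order. For regular trees with cosine potential, odd coupling and noisy peripheral nodes, every fixed coupling and noise admits a range of subthreshold inputs in which firing persists and the Fano factor tends to zero as the tree grows. For large linearly coupled stars, the boundary between such coherent firing and silence is given exactly by a solution of the Burgers equation.

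## I. Introduction

Many biological rhythms are far more regular than the components that produce them [1]. The components need not even oscillate, since excitable elements that fire only when pushed by noise can generate a collective rhythm once they are coupled [2]. An example is the sensory neuron of the muscle spindle, whose branched axon has several spike initiation zones and yet emits a nearly periodic discharge [3].

Kromer, Schimansky-Geier and Neiman [4] modeled one branch of such an axon as a star with independent noises at its peripheral nodes. They found that coherence is greatest at an intermediate coupling strength and network size, and they approximated the strongly coupled star by one effective element. This approximation was later extended to regular and random trees [5,6]. It leaves open what determines coherence at finite coupling, and whether a large tree of excitable nodes can be an arbitrarily good clock.

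Answers are known in limiting cases. For phase-locked oscillators with weak noise, linearization gives $D_{\rm eff}=\sum_kD_k\mu_k^2$. Here $D_k$ is the noise intensity of node $k$ and $\mu_k$ is its influence on the collective frequency [7]. Equal influences yield the familiar $1/N$ law [8], while influences localized at a pacemaker prevent noise averaging [7,9,10]. Nonlinear results are available under sufficiently strong synchronization [11] and for mean-field coupling [12–14]. In general, the fluctuation–response inequality [15] turns the linear formula into a lower bound. So a pacemaker spoils coherence. The converse is less clear, because an excitable network amplifies small fluctuations and may have no deterministic oscillation about which to linearize.

Here we prove the converse for active rotators with increasing coupling functions, on every finite connected graph and without any small parameter. We also find the optimal order of the bound within this class. Applied to stars and regular trees, it shows that noise-induced firing can become perfectly coherent, in the sense of a vanishing Fano factor, at fixed coupling strength.

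The use of hypercontractivity to exploit small influences is due to Kahn, Kalai and Linial [16] and Talagrand [17]. We use it in semigroup form [18], along with the noise-sensitivity viewpoint of Benjamini, Kalai and Schramm [19] and an averaging device in the spirit of Ref. [20]. The closest application is Chatterjee's work on monotone surface growth [21]. It assumes invariance under all uniform height shifts, so that perturbations are never amplified. Excitability destroys this property, and the main task of the proof is to do without it.

Section II introduces the model and the tools. The criterion is proved in Sec. III A and applied to symmetric networks, trees and stars in Secs. III B–D. Two longer arguments are given in the appendices.

## II. Models and methods

### A. Spike train statistics

Let $\mathcal N(t)$ be the number of spikes of the central node up to time $t$. The firing rate and the Fano factor are

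$$
r=\lim_{t\to\infty}\frac{\mathbb E\,\mathcal N(t)}{t},\qquad F=\lim_{t\to\infty}\frac{\operatorname{Var}\mathcal N(t)}{\mathbb E\,\mathcal N(t)}. \tag{1}
$$

For a renewal spike train, such as that of the effective rotator of Ref. [4], $F$ is the squared coefficient of variation of the interspike intervals. In general it also accounts for correlations between intervals. We use $F$ to measure coherence.

### B. Active rotator model

The nodes $k=0,\dots,n-1$ form a connected graph with central node $0$. Their phases $x_k\in\mathbb R$ obey

$$
dx_k=b_k(x)\,dt+\sqrt{2D_k}\,dW_k,\qquad b_k(x)=\omega_k+G_k(x_k)+\sum_{l\sim k}H_{kl}(x_l-x_k), \tag{2}
$$

with independent Wiener processes $W_k$. We assume throughout that:

- each $G_k$ is smooth and $2\pi$-periodic;
- each $H_{kl}$ is smooth, with derivative between two positive constants;
- $D_k\ge0$ for all nodes and $D_k>0$ for at least one.

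Let $K$ be any number such that $D_k\le K$ and $G_k'\le K$ for all $k$. Note that $K$ does not involve the couplings, the drives $\omega_k$ or the graph.

The standard choice is $G_k=-\sin$, for which an isolated rotator is excitable when $|\omega_k|<1$. Cable coupling is $H(y)=\kappa y$. One may also take $H(y)=\kappa\sin y$ on a compact subinterval of $(-\pi/2,\pi/2)$ and continue it increasingly. The paths then agree with those of the sine-coupled rotators of Ref. [4] until a phase difference leaves that interval. Increasing couplings describe an axon in which every spike eventually reaches every node.

A spike occurs whenever $x_0$ first reaches a new multiple of $2\pi$ from below. The mean velocity, the effective diffusion coefficient and the influence of node $k$ are

$$
v=\lim_{t\to\infty}\frac{\mathbb E\,x_0(t)}t,\qquad D_{\rm eff}=\lim_{t\to\infty}\frac{\operatorname{Var}x_0(t)}{2t},\qquad \mu_k=\frac{\partial v}{\partial\omega_k}. \tag{3}
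$$

We define the *pacemaker strength* of the network as

$$
p=\max_kD_k\mu_k^2. \tag{4}
$$

### C. Phase functions

Write $\mathbf 1=(1,\dots,1)$ and $\operatorname{osc}x=\max_kx_k-\min_kx_k$. The flow of Eq. (2) commutes with $x\mapsto x+2\pi\mathbf1$. The matrix $\nabla b$ has nonnegative off-diagonal entries and row sums $G_k'\le K$. Hence the Jacobian $J(t,s)=\partial x(t)/\partial x(s)$ satisfies

$$
J_{jk}(t,s)\ge0,\qquad \sum_kJ_{jk}(t,s)\le e^{K(t-s)}. \tag{5}
$$

A *phase function* is a $C^1$ function $\varphi$ with bounded nonnegative partial derivatives and $\varphi(x+2\pi\mathbf1)=\varphi(x)+2\pi$. An example is $x_0$. Comparing $x$ with multiples of $2\pi\mathbf 1$ gives

$$
|\varphi(x)-\varphi(0)-x_0|\le2\pi+\operatorname{osc}x. \tag{6}
$$

By Eq. (5), composing a phase function with the flow, for any fixed noise, gives another phase function. So does applying the transition semigroup $P_t$.

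For a deterministic initial state, the Clark–Ocone formula [22] reads

$$
\varphi(x(t))-\mathbb E\,\varphi(x(t))=\sum_k\int_0^t\sqrt{2D_k}\,g_k(s)\,dW_k(s),\qquad g_k(s)=(\partial_kP_{t-s}\varphi)(x(s))\ge0. \tag{7}
$$

The following facts about a fixed network are proved in Appendix A.

**Lemma 1.** *The quantities in Eq. (3) exist and do not depend on the initial state. All moments of $\operatorname{osc}x(t)$ are bounded in $t$, and the law of $x(t)$ modulo $2\pi\mathbf1$ converges to a measure $\nu$. There is a phase function $\Theta$ with $P_t\Theta=\Theta+vt$, and $\nabla P_t\varphi\to\nabla\Theta$ uniformly for every phase function $\varphi$. Moreover,*

$$
\mu_k=\int\partial_k\Theta\,d\nu,\qquad D_{\rm eff}=\sum_kD_k\int(\partial_k\Theta)^2\,d\nu. \tag{8}
$$

*If $v>0$, then $r=v/2\pi$ and $F=D_{\rm eff}/(\pi v)$.*

### D. Perturbation of the noise

Let $U_\tau$ be the Ornstein–Uhlenbeck semigroup on functionals of the noise. It replaces $W$ by $e^{-\tau}W+\sqrt{1-e^{-2\tau}}\,W'$ and averages over an independent copy $W'$. Equivalently, it multiplies the $j$th Wiener chaos by $e^{-j\tau}$ [22]. Since $1-e^{-j\tau}\le\min(1,j\tau)$,

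$$
0\le \mathbb E\,[Y(Y-U_\tau Y)]\le\min\{\mathbb E\,Y^2,\ \tau\,\mathbb E\,\|\mathcal DY\|^2\}, \tag{9}
$$

where $\mathcal D$ is the Malliavin derivative. Nelson's hypercontractive inequality [23], followed by Hölder's inequality, gives

$$
\|U_{\tau/2}Y\|_2\le\|Y\|_{1+e^{-\tau}}\le\|Y\|_1^{\theta}\,\|Y\|_2^{1-\theta},\qquad\theta=\tanh(\tau/2). \tag{10}
$$

We abbreviate $L(y)=\ln\ln(e^e+y)$.

## III. Results

### A. Pacemaker criterion for arbitrary networks

**Theorem 1.** *There is a numerical constant $C$ such that every network of Sec. II B satisfies*

$$
p\ \le\ \sum_kD_k\mu_k^2\ \le\ D_{\rm eff}\ \le\ \frac{CK}{L(K/p)}. \tag{11}
$$

*Along any sequence of such networks with a common $K$, therefore, $D_{\rm eff}\to0$ if and only if $p\to0$. If the velocities also stay between two positive constants, then $F\to0$ if and only if $p\to0$.*

The lower bound is the fluctuation–response inequality [15], and it follows from Eq. (8) by Jensen's inequality. The upper bound comes from an estimate valid at all times.

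**Proposition 1.** *For a phase function $\varphi$, a deterministic initial state and $t>0$, put*

$$
p_t=\frac1t\int_0^t\max_kD_k\,[\mathbb E\,g_k(s)]^2\,ds .
$$

*Then, with a numerical constant $C$,*

$$
\operatorname{Var}\varphi(x(t))\le C\left[1+\frac{Kt}{L(K/p_t)}\right]. \tag{12}
$$

For $\varphi=x_0$, Lemma 1 shows that $\mathbb E\,g_k(s)$ is bounded and tends to $\mu_k$ as $s$ and $t-s$ tend to infinity. Thus $p_t\to p$, and Theorem 1 follows on dividing Eq. (12) by $2t$.

*Proof of Proposition 1.* Rescale time so that $K=1$. We may assume $p_t>0$, since otherwise the variance vanishes. Let $Y=\varphi(x(t))$ and $\sigma^2=\operatorname{Var}Y$. For a process $f=(f_k(s))$ write

$$
\|f\|_*^2=\sum_k2D_k\int_0^t\mathbb E\,f_k(s)^2\,ds .
$$

Equation (7) gives $\sigma^2=\|g\|_*^2$. An Itô integral raises the order of each chaos by one, so for $0<\tau<1$,

$$
\sigma^2=\mathbb E\,[Y(Y-U_\tau Y)]+e^{-\tau}\|U_{\tau/2}g\|_*^2. \tag{13}
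$$

The first term is the part of the variance that a slight change of the noise decorrelates. The second is the part that survives. We estimate them using time blocks of two different lengths.

*Step 1: averaging over a period.* For a phase function $\psi$ define

$$
\bar\psi(x)=\frac1{2\pi}\int_{-\pi}^{\pi}\psi(x+\alpha\mathbf1)\,d\alpha .
$$

This is a phase function, and monotonicity gives $|\psi-\bar\psi|\le\pi$. Also,

$$
\sum_j\partial_j\bar\psi(x)=\frac{\psi(x+\pi\mathbf1)-\psi(x-\pi\mathbf1)}{2\pi}=1 .
$$

By Eq. (5), however steep $\psi$ may be, we have for $s\le s'$

$$
\sum_{k}\sum_j\partial_j\bar\psi(x(s'))\,J_{jk}(s',s)\le e^{s'-s}, \tag{14}
$$

and all terms of this sum are nonnegative.

*Step 2: the first term of Eq. (13).* Divide $[0,t]$ into at most $1+t/T$ blocks of length at most $T=\frac12\ln(1/\tau)$. Let $U_\tau^B$ act only on the noise increments in block $B$. These operators commute, are self-adjoint with spectrum in $[0,1]$, and have product $U_\tau$. Therefore $1-U_\tau\le\sum_B(1-U^B_\tau)$ as quadratic forms.

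Fix a block $B$ with right endpoint $s'$, and condition on the noise outside it. Then $Y=\psi(x(s'))$ for a phase function $\psi$, namely $\varphi$ composed with the flow from $s'$ to $t$. Split

$$
Y=(\psi-\bar\psi)(x(s'))+\bar\psi(x(s')).
$$

The first summand is bounded by $\pi$. The Malliavin derivative of the second, at node $k$ and time $s\in B$, is $\sqrt{2D_k}\sum_j\partial_j\bar\psi\,J_{jk}(s',s)$. By Eq. (14), its squared norm is at most $\int_0^T2e^{2s}ds\le1/\tau$.

Equation (9) thus bounds the quadratic form of $1-U_\tau^B$ by $\pi^2$ on the first summand and by $1$ on the second. The square root of this form is a seminorm. Summing over blocks gives

$$
\mathbb E\,[Y(Y-U_\tau Y)]\le(\pi+1)^2\left[1+\frac{2t}{\ln(1/\tau)}\right]. \tag{15}
$$

*Step 3: the second term of Eq. (13).* Now divide $[0,t]$ into at most $1+t/S$ blocks of length at most $S$. In the block with right endpoint $s'$, set $\psi=P_{t-s'}\varphi$ and

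$$
\gamma_k(s)=(\partial_kP_{s'-s}\bar\psi)(x(s)).
$$

By Eq. (14), $\gamma_k\ge0$ and $\sum_k\gamma_k\le e^S$. On this block, $g-\gamma$ is the integrand in the representation (7) of $(\psi-\bar\psi)(x(s'))$, which is bounded by $\pi$. The Itô isometry yields

$$
\|g-\gamma\|_*^2\le\pi^2(1+t/S). \tag{16}
$$

Taking $S=1$ already gives $\sigma^2\le2\pi^2(1+t)+4e^2t$. This proves Eq. (12) when $\Lambda:=\ln(1/p_t)\le100$.

For general $S$, let $q_k=\min(g_k,\gamma_k)$. This process inherits small individual means from $g$ and a bounded sum from $\gamma$. Using $D_k\le\sqrt{D_k}$ and the Cauchy–Schwarz inequality, we obtain

$$
\beta:=\sum_k2D_k\int_0^t(\mathbb E\,q_k)^2\,ds\le2e^S\int_0^t\max_kD_k\,\mathbb E\,g_k\,ds\le2e^St\sqrt{p_t}. \tag{17}
$$

Apply Eq. (10) to each $q_k(s)$, and then Hölder's inequality in $(k,s)$. Since $\|q\|_*\le\sigma$,

$$
\|U_{\tau/2}q\|_*^2\le\beta^\theta\sigma^{2(1-\theta)} .
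$$

Furthermore, $|g-q|\le|g-\gamma|$, and $U_{\tau/2}$ is a contraction. Equations (13), (15) and (16) now give

$$
\sigma^2\le(\pi+1)^2\left[1+\frac{2t}{\ln(1/\tau)}\right]+2\pi^2\left(1+\frac tS\right)+2\beta^\theta\sigma^{2(1-\theta)}. \tag{18}
$$

*Step 4: choice of parameters.* Let $\Lambda>100$. Take $S=\Lambda/4$ and $\theta=12/\Lambda$, so that $\tau\le25/\Lambda$. The last term of Eq. (18) is at most $\sigma^2/2$ unless $\sigma^2\le4^{1/\theta}\beta$. By Eq. (17), $4^{1/\theta}\beta\le2te^{-\Lambda/8}$. In both cases

$$
\sigma^2\le2(\pi+1)^2\left[1+\frac{2t}{\ln(\Lambda/25)}\right]+4\pi^2\left(1+\frac{4t}\Lambda\right)+2te^{-\Lambda/8},
$$

which implies Eq. (12). ∎

### B. System size dependence in symmetric networks

Call two nodes *equivalent* if a permutation of the nodes that leaves Eq. (2) invariant maps one to the other. Identical peripheral nodes of a star or a regular tree are equivalent.

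**Theorem 2.** *There are numerical constants $C,c>0$ with the following properties.*

*(a) If every noisy node belongs to a class of at least $N$ equivalent nodes, then $D_{\rm eff}\le CK/L(N)$.*

*(b) For every large $N$ there is a star of the form (2), with $K=1$, $N$ identical noisy peripheral nodes and a noise-free central node, for which $D_{\rm eff}\ge c/L(N)$.*

*Proof of (a).* All nodes have the same mean velocity by Lemma 1, so equivalent nodes have equal influences. Theorem 1 gives $Np\le\sum_kD_k\mu_k^2\le CK$. Inserting $K/p\ge N/C$ into the upper bound of Eq. (11) proves the claim. ∎

Part (b) is proved in Appendix B, using a threshold-like coupling that depends on $N$. The most advanced peripheral node gives the central node rare kicks whose size is an inverse power of $\ln N$. The central node amplifies such a kick into a spike in a time of order $\ln\ln N$. These stars have $p\le C/N$, so the double logarithm is also optimal in Theorem 1.

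### C. Noise-induced spiking in regular tree networks

A silent network also has little phase diffusion, so coherent firing requires a lower bound on the rate.

Consider a regular tree with branching $d\ge2$, $M\ge1$ generations and $N=d^M$ peripheral nodes. Let $G_k=-\sin$, and let all links carry the same odd coupling function $H$. Peripheral nodes have noise intensity $D>0$, and the other nodes have none. The drives may depend on the generation, and $\bar\omega$ denotes their average over all nodes.

**Theorem 3.** *For every $d$, $H$ and $D$ as above there is $\omega_*<1$, independent of $M$ and of the drives, such that for $\bar\omega>\omega_*$,*

$$
r\ge\frac{\bar\omega-\omega_*}{2\pi},\qquad F\le\frac{C\,(1+D)}{(\bar\omega-\omega_*)\,L(N)}, \tag{19}
$$

*where $C$ is numerical. For $H(y)=\kappa y$ with fixed $\kappa$ and $d$, one can take $\omega_*\to0$ as $D\to\infty$.*

If all drives equal $\omega\in(\omega_*,1)$, the noise-free tree rests at $x_k=\arcsin\omega$. Peripheral noise makes it fire at a rate bounded away from zero, with $F\to0$ as $M\to\infty$. This contrasts with the effective-node approximation, in which a growing excitable tree stops firing [5].

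*Proof.* By Theorem 2(a) and Lemma 1, it suffices to show $v\ge\bar\omega-\omega_*$. Since $H$ is odd, the coupling terms cancel when Eq. (2) is summed over the nodes. Hence

$$
v=\bar\omega-\frac1n\sum_k\int\sin x_k\,d\nu. \tag{20}
$$

Let $k$ be peripheral and fix any initial state. Write $W_k(s)=sZ+(\text{Brownian bridge})$ on $[0,1]$, and condition on everything except the standard Gaussian variable $Z$. Then

$$
\frac{\partial x_k(1)}{\partial Z}=\sqrt{2D}\int_0^1J_{kk}(1,s)\,ds\in[c_1,c_2],\qquad c_1=\sqrt{2D}\,e^{-1-\sup H'},\quad c_2=\sqrt{2D}\,e .
$$

So $\sin x_k(1)\le0$ for $Z$ in some subinterval of $[0,3\pi/c_1]$ of length at least $\pi/c_2$. This event has probability at least some $\eta=\eta(D,H)>0$, and thus $\int\sin x_k\,d\nu\le1-\eta$. More than half of the nodes are peripheral, so $\omega_*=1-\eta/2$ works.

For linear coupling, let $\Delta$ be the graph Laplacian, so that $e^{\kappa s\Delta}$ is a stochastic matrix. By variation of constants, $x_k(t)$ differs by at most $t$ from a Gaussian variable. If $k$ is at distance $j$ from a peripheral node, that variable has variance at least $2Da_j(t)$, where

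$$
a_j(t)=\int_0^t\left[e^{-\kappa(d+1)s}\frac{(\kappa s)^j}{j!}\right]^2ds>0 .
$$

This holds for every initial state, so $|\int\sin x_k\,d\nu|\le t+e^{-Da_j(t)}$. The fraction of nodes farther than $m$ from the periphery is at most $d^{-m}$. The average in Eq. (20) is therefore at most

$$
d^{-m}+t+\max_{j\le m}e^{-Da_j(t)} .
$$

Choosing $m$ large, $t$ small and then $D$ large makes this arbitrarily small, uniformly in $M$. ∎

### D. Star network of active rotators

For linearly coupled stars the onset of firing can be located exactly. Let $H(y)=\kappa y$. The $N$ peripheral nodes have drive $\omega$, noise intensity $D>0$ and $G=-V'$, where $V$ is smooth, nonconstant and $2\pi$-periodic. The central node is any fixed noise-free rotator.

Define

$$
u(t,y)=-D\,\partial_y\ln\int_{\mathbb R}\exp\left\{-\frac1D\left[V(x)+\frac{(x-y)^2}{2t}\right]\right\}dx,\qquad \omega_c(\kappa,D)=\max_yu(1/\kappa,y). \tag{21}
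$$

By the Hopf–Cole formula, $u$ solves the Burgers equation $u_t+uu_y=\frac D2u_{yy}$ with $u(0,\cdot)=V'$. Such smoothed pinning forces are familiar from the theory of elastic media [24].

The function $u(t,\cdot)$ is periodic with zero mean. It is never constant, because the heat flow preserves the nonzero Fourier modes of $e^{-V/D}$. By the strong maximum principle, $\omega_c$ increases strictly and continuously with $\kappa$, from $0$ to $\max V'$.

**Theorem 4.** *For the star just described, fix all parameters and let $N\to\infty$.*

*(a) If $\omega>\omega_c(\kappa,D)$, then $\liminf r>0$ and $F\to0$.*

*(b) If $0\le\omega<\omega_c(\kappa,D)$, then $v\to0$.*

For excitable peripheral nodes, $0<\omega<\max V'$, there is thus exactly one critical coupling. Below it a large star fires coherently, and above it the star falls silent. For $V=-\cos$, the Burgers equation gives $\omega_c=1-D/(2\kappa)+O(\kappa^{-2})$ at large $\kappa$.

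*Proof.* Constants in this proof do not depend on $N$. If the central phase is frozen at $a$, a peripheral node has stationary density proportional to $\exp\{-[V(x)-\omega x+\kappa(x-a)^2/2]/D\}$. By Eq. (21), its mean pull $\kappa\,\mathbb E(x-a)$ on the central node is

$$
h(a)=\omega-u(1/\kappa,\,a+\omega/\kappa). \tag{22}
$$

Now prescribe the path $y_0(t)=a+\epsilon t$, with $0\le\epsilon\le1$. Let $y_1,\dots,y_N$ start at $a$ and follow their equations, with this central path and the original noises. They are independent and identically distributed. Each $y_i-y_0$ is an Ornstein–Uhlenbeck process with a bounded extra drift, so its moments are bounded uniformly in time.

A diffusion with constant nonzero noise, a linear restoring force and a bounded Lipschitz extra drift relaxes exponentially in Wasserstein distance [25]. For the frozen node the constants are uniform in $a$. By Gronwall's inequality, freezing $y_0$ at $y_0(t)$ during $[t-T,t]$ changes $y_1(t)$ by at most $C(T)\epsilon$. Taking $T$ large and then $\epsilon$ small, we find that

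$$
\limsup_{t\to\infty}\left|\kappa\,\mathbb E\,[y_1(t)-y_0(t)]-h(y_0(t))\right|
$$

tends to zero with $\epsilon$, and vanishes for $\epsilon=0$.

In case (a), $\min h>0$. We can therefore fix $\epsilon,\eta>0$ with $\kappa\,\mathbb E(y_1-y_0)\ge\eta$ at all large times. The vector $y$ solves Eq. (2) except for the defect $e(t)=\epsilon-b_0(y(t))$ at the central node. For large $j$ and $t\in[j,j+1]$,

$$
e(t)\le C-\eta N+\kappa S_j,\qquad S_j=\sup_{[j,j+1]}\Big|\sum_{i=1}^N(y_i-\mathbb E\,y_i)\Big| .
$$

Decompose this sum into its value at time $j$, a drift integral and a Brownian term. Each is a sum of $N$ independent centered terms with bounded fourth moments, so $\mathbb E\,S_j^4\le CN^2$. For large $N$, the quantity $e_j=\sup_{[j,j+1]}\max(e,0)$ is at most $\kappa S_j$, and it vanishes unless $\kappa S_j\ge\eta N/2$. Hence

$$
\mathbb E\,\lceil e^Ke_j/2\pi\rceil\le C/N .
$$

Suppose that $x(j)\ge y(j)-2\pi m\mathbf1$ for an integer $m$. The difference $x-y+2\pi m\mathbf1$ solves a linear equation with source $-e(t)$ at node $0$, and its propagator obeys Eq. (5). Thus

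$$
x(j+1)\ge y(j+1)-2\pi\left(m+\lceil e^Ke_j/2\pi\rceil\right)\mathbf1 .
$$

Iterating gives $v\ge\epsilon-C/N$. Theorem 2(a) and Lemma 1 then give $F\to0$.

In case (b), $h$ takes both signs. Choose $\epsilon=0$ and a point $a$ with $h(a)>0$. The same argument gives $v\ge-C/N$. Choosing $h(a)<0$ and reversing the inequalities gives $v\le C/N$. ∎

## IV. Conclusion

For active rotators with increasing couplings and a common bound $K$ on slopes and noise intensities, a pacemaker is the only obstacle to vanishing phase diffusion. The conclusion of the weak-noise theory thus extends to networks whose oscillations are created by noise. The quantitative law changes, however. With $N$ equivalent inputs, the worst-case diffusion coefficient is of order $1/\ln\ln N$ rather than $1/N$.

In the star and regular-tree geometries of Refs. [4,5], symmetry rules out a pacemaker. Regular trees then fire with vanishing Fano factor over a range of subthreshold inputs, although each node has at most $d+1$ neighbors. In large linearly coupled stars, the loss of coherent firing at strong coupling becomes a sharp transition.

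These results are asymptotic and give no useful numerical estimate for an axon with few endings. They concern the Fano factor, not the variability of a single interspike interval. The proofs need monotonicity, so they cover neither Hodgkin–Huxley nodes nor sine coupling with phase slips. It remains open whether linear coupling on regular trees always gives a power-law decay of $D_{\rm eff}$, and whether $\omega_*$ can be taken to be zero at every noise intensity.

## Appendix A: Long-time limit

We prove Lemma 1. The constants $c,C>0$ may depend on the network, but they are locally uniform in the drives.

*Spread of the phases.* On $[j,j+1]$ set $y_k=x_k-\sqrt{2D_k}\,[W_k-W_k(j)]$ and $w_j=\max_k\sup_{[j,j+1]}|W_k-W_k(j)|$. Then

$$
\dot y_k=\sum_{l\sim k}a_{kl}(t)(y_l-y_k)+O(1+w_j),\qquad c\le a_{kl}\le C .
$$

The homogeneous propagator is a stochastic matrix. Since the graph is connected, its entries after unit time are bounded below. Hence

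$$
\operatorname{osc}x(j+1)\le(1-c)\operatorname{osc}x(j)+C(1+w_j),
$$

and the same bound without the factor $1-c$ holds inside the interval. All moments of $\sup_{[j,j+1]}\operatorname{osc}x$ are therefore bounded in $j$.

*Gradient bounds.* We claim that for all phase functions $\varphi$, all $k$ and all $x$,

$$
c\le\partial_kP_1\varphi(x)\le C. \tag{A1}
$$

By connectedness, all entries of $J(1,s)$ lie in $[c,C]$ for $s\le\frac12$. Choose a noisy node $m$, and write $W_m(s)=\sqrt2\min(s,\frac12)Z+\widetilde W(s)$. Here $Z=\sqrt2\,W_m(\frac12)$ is a standard Gaussian variable independent of $\widetilde W$. Condition on everything except $Z$. Then

$$
\frac{\partial x_j(1)}{\partial Z}=2\sqrt{D_m}\int_0^{1/2}J_{jm}(1,s)\,ds\in[c,C]\quad\text{for all }j .
$$

The nondecreasing function $f(Z)=\varphi(x(1))$ consequently gains at least $2\pi$ on each interval of length $2\pi/c$, and at most $2\pi$ on each interval of length $2\pi/C$. So $\mathbb E\,f'(Z)$ lies between two positive constants. The quantity $\sum_j\partial_j\varphi\,J_{jk}(1,0)$ is comparable to $f'(Z)$, and its mean is $\partial_kP_1\varphi$. This proves Eq. (A1).

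*Convergence.* We use an argument of Doeblin type. Take $c<1$ in Eq. (A1). Then $R\varphi=(P_1\varphi-cx_0)/(1-c)$ is again a phase function, and

$$
P_1\varphi-P_1\psi=(1-c)(R\varphi-R\psi).
$$

Iterating, and applying Eq. (A1) once more, gives

$$
\|\nabla P_t\varphi-\nabla P_t\psi\|_\infty\le Ce^{-ct},\qquad t\ge1, \tag{A2}
$$

uniformly over phase functions $\varphi,\psi$. The choice $\psi=P_s\varphi$ shows that $\nabla P_t\varphi$ converges uniformly. Its limit is the gradient of the phase function $\Theta=\lim[P_t\varphi-P_t\varphi(0)]$, which does not depend on $\varphi$. Also $\nabla P_s\Theta=\nabla\Theta$. Thus $P_s\Theta-\Theta$ is constant in space, and additive and continuous in $s$. It equals $vs$, where $v$ is the limit in Eq. (3) by Eq. (6).

Let $f$ be $C^1$ with bounded gradient and invariant under $x\mapsto x+2\pi\mathbf1$. It is a multiple of the difference of the phase functions $n^{-1}\sum x_k+\varepsilon f$ and $n^{-1}\sum x_k$, for small $\varepsilon$. By Eq. (A2), $\nabla P_tf$ decays exponentially. Together with the bound on the spread, this shows that $P_tf(x)$ converges to a constant and that the laws modulo $2\pi\mathbf1$ are tight. They therefore converge to a measure $\nu$ independent of $x$.

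*The formulas (8).* Take $\varphi=x_0$ in Eq. (7). The $g_k(s)$ are uniformly bounded, and their moments tend to those of $\partial_k\Theta$ under $\nu$ as $s,t-s\to\infty$. We have

$$
\operatorname{Var}x_0(t)=\sum_k2D_k\int_0^t\mathbb E\,g_k^2\,ds,\qquad\frac{\partial\,\mathbb E\,x_0(t)}{\partial\omega_k}=\int_0^t\mathbb E\,g_k\,ds .
$$

As a locally uniform limit, $\nabla\Theta$ is jointly continuous in $x$ and the drives. The convergence and tightness estimates are locally uniform in the drives. After division by $t$, the second expression thus converges locally uniformly. So $v$ is continuously differentiable, and Eq. (8) holds.

*Spike count.* Let $v>0$. Up to a bounded error, $2\pi\mathcal N(t)$ equals $\max_{s\le t}x_0(s)$. By Eq. (7), $\Theta(x(s))-vs$ is a martingale with bounded integrands. Using Eq. (6) and the bound on the spread, we get, for $j\le t-s\le j+1$,

$$
x_0(s)-x_0(t)\le-vj+Y_j,\qquad Y_j\ge0,\quad\mathbb E\,Y_j^8\le C(j+1)^4 .
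$$

For $j\ge1$, $\mathbb E\,(Y_j-vj)_+^2\le\mathbb E\,Y_j^8/(vj)^6$, which is summable. Hence $2\pi\mathcal N(t)-x_0(t)$ is bounded in $L^2$. This gives $r=v/2\pi$ and $F=D_{\rm eff}/(\pi v)$. ∎

## Appendix B: Stars that attain the double-logarithmic law

We prove Theorem 2(b). For large $N$ set

$$
\kappa=(\ln N)^2,\qquad\delta=3/\kappa,\qquad a=\delta^2/50,\qquad T_0=4\pi\ln(1/a),\qquad T=30T_0 .
$$

Then $T=O(\ln\ln N)$. Let $z_1,\dots,z_N$ be independent stationary solutions of $dz_i=-\kappa z_i\,dt+\sqrt2\,dW_i$. Choose $m$ so that $\mathbb P(\max_{[0,T]}z_1\ge m)=1/N$. The Gaussian tail bound

$$
\mathbb P\Big(\max_{[0,T]}|z_1|\ge\tfrac14\Big)\le C(1+\kappa T)e^{-c\kappa}=o(1/N) \tag{B1}
$$

shows that $0<m<\frac14$.

Let $\chi$ be smooth and nondecreasing, equal to $0$ below $m$ and to $1$ above $m+\delta$. The star is

$$
dx_i=\kappa(x_0-x_i)\,dt+\sqrt2\,dW_i,\qquad\dot x_0=f(x_0)+\sum_{i=1}^NH(x_i-x_0),
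$$

with

$$
f(x)=\sqrt{a^2+\sin^2(x/2)}-2a,\qquad H(y)=N^{-2}y+\chi(y).
$$

It has the form (2) with $K=1$.

Start from $x_0=0$ and $x_i=z_i(0)$. Then $x_i=z_i+w$, where $w(0)=0$ and

$$
\dot x_0=f(x_0)+\sum_iH(z_i+w-x_0),\qquad\dot w=\kappa(x_0-w). \tag{B2}
$$

This planar system preserves order. Since $H$ is increasing, the lag $\lambda=x_0-w$ satisfies

$$
\frac{d|\lambda|}{dt}\le-\kappa|\lambda|+1+\sum_i|H(z_i)| .
$$

The last sum has mean at most $2$, so $\mathbb E|\lambda|\le3/\kappa$ at all times.

Fix $t$. Let $A$ be the event that all $|z_i|\le\frac14$ on $[t,t+T]$ and that $|\lambda|\le\frac14$ at both endpoints. By Eq. (B1) and the lag estimate, $\mathbb P(A)\to1$ as $N\to\infty$, uniformly in $t$. Shift all phases by a multiple of $2\pi$ so that $x_0(t)\in[0,2\pi)$. We exhibit two events on which the central node advances by very different amounts.

*No kick.* Let $A_-$ be the event that all $z_i<m$ on $[t,t+T]$. Its probability is $(1-1/N)^N\ge\frac14$. On $A\cap A_-$, the constant pair $(4\pi,4\pi)$ is a supersolution of Eq. (B2), because $f(4\pi)=-a$ and $1/N\le a$. Hence $x_0(t+T)-x_0(t)\le4\pi$.

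*Ten kicks.* A *kick* is an interval of length $\delta^2$ during which some $z_i\ge m+2\delta$. Split $[t,t+T]$ into ten cycles of length $3T_0$. Let $A_+$ be the event that each cycle contains a kick after its first third.

By stationarity, a given $z_i$ reaches $[m,\infty)$ in the middle third of a given cycle with probability at least $1/(30N)$. Started from $m$, the process $Y(s)=[z_i(\delta^2s)-m]/\delta$ solves

$$
dY=-3(m+\delta Y)\,ds+\sqrt2\,dW .
$$

It stays above $2$ on $[1,2]$ with probability bounded below by a positive numerical constant, and a higher starting point only helps. By the strong Markov property, a given node thus produces a kick in a given cycle with probability at least $c/N$. Assigning disjoint groups of $\lfloor N/10\rfloor$ nodes to the cycles gives $\mathbb P(A_+)\ge c'>0$.

On $A$, the pair $(\zeta,\zeta-\delta)$ is a subsolution of Eq. (B2), where

$$
\zeta(t)=-\pi,\qquad\dot\zeta=|\sin(\zeta/2)|-3a+\mathbb 1\{\max\nolimits_iz_i\ge m+2\delta\}.
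$$

Indeed, $f(x)\ge|\sin(x/2)|-2a$, $1/N\le a$ and $\dot\zeta\le\kappa\delta$.

Outside the intervals $[2\pi j-20a,\,2\pi j+20a]$ we have $\dot\zeta\ge\operatorname{dist}(\zeta,2\pi\mathbb Z)/2\pi$. So $\zeta$ moves only forward there, and crosses each gap between these intervals within time $T_0$. A kick advances $\zeta$ by more than $40a$. On $A_+$, each cycle therefore carries $\zeta$ past at least one further interval. Thus $\zeta(t+T)\ge18\pi$, and $x_0(t+T)-x_0(t)\ge16\pi$ on $A\cap A_+$.

*Variance.* On $A$ we have $\operatorname{osc}x\le1$ at both endpoints. By Eq. (6), the increment $I=\Theta(x(t+T))-\Theta(x(t))$ differs from that of $x_0$ by at most $4\pi+2$. Its values on $A\cap A_+$ and on $A\cap A_-$ are thus separated by at least $4\pi-4$. Both events have probability bounded below, so $\operatorname{Var}I\ge c$, uniformly in $t$ and large $N$.

By Eqs. (7) and (8), $\operatorname{Var}I\to2D_{\rm eff}T$ as $t\to\infty$. Hence $D_{\rm eff}\ge c/(2T)\ge c'/\ln\ln N$. ∎
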